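# Shaped Expected Improvement Is Minimax Optimal for Every Prior Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization can use a belief about the location of the optimum by multiplying Expected Improvement (EI) by a weight $M$. Existing guarantees for this rule bound the harm that the weight can do. We determine what it gains. For noiseless objectives in a Matérn reproducing kernel Hilbert space of any smoothness $\nu$, shaped EI with $O(n)$ evaluations matches the best $M$-weighted worst-case regret of any randomized strategy with $n$ evaluations, up to a constant factor and a term of order $e^{-n}$. This holds for every bounded $M\ge0$, every compact domain in $[0,1]^d$ and every budget, with constants independent of all three. For continuous $M$ on the cube, the worst-case simple regret for an optimizer near $z$ has exact order $n^{-\nu/d}\|M\|_{L^{d/\nu}}/M(z)$. This improves both the exponent and the belief-dependent constant of the HapBO guarantee. It also identifies a trust level at which a correct belief gives an arbitrarily large gain and a wrong belief costs a bounded factor.

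## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian process (GP) and maximizing an acquisition function. Practitioners often have some idea of where the maximum lies. HapBO (Giroux et al., 2026) compiles this knowledge into a belief $\pi:\mathcal X\to[0,1]$ and a trust level $\alpha\le0.9$, and multiplies EI by $M=1-\alpha+\alpha\pi$.

The main guarantee of that paper, its Theorem 2, bounds the simple regret by a constant times

$$\frac{\sup M}{M(\mathrm{opt})}\;n^{-(\nu\wedge1)/d},$$

up to logarithms, where $M(\mathrm{opt})$ is the multiplier at an optimizer. The results of Vazquez and Petit (2026) raise the exponent to $\nu/d$, with a constant that deteriorates as $\inf M$ decreases. Neither bound is ever better than its unshaped version, even for a perfect belief.

We ask how much a belief helps, and whether another algorithm could use it better. We make four contributions.

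**(i)** Shaped EI solves the minimax problem weighted by $M$, up to constants, at every budget (Theorem 1). The multiplier needs no floor and no continuity. Inexact maximization and bounded hyperparameter refitting are allowed.

**(ii)** Every optimization strategy is matched, at all locations simultaneously, by shaped EI with a suitable belief (Corollary 1).

**(iii)** The factor $\sup M$ can be replaced by $\|M\|_{L^{d/\nu}}$, which can be arbitrarily smaller. The resulting bound is tight at every location, for every continuous multiplier (Corollary 2, Theorem 2).

**(iv)** We derive an order-optimal trust level and an order-optimal tempering of a probabilistic belief. We also show that a belief can improve the exponent itself (Corollaries 3–5).

## 2 Related Work

**Prior-guided BO.** $\pi$BO (Hvarfner et al., 2022) multiplies the acquisition by a decaying power of the belief and recovers the unshaped bound asymptotically. Guay-Hottin et al. (2025) use a fixed floor instead, and Giroux et al. (2026) analyze that mechanism. We keep their selection rule and remove the cap on trust. The aim of gaining from good advice while surviving bad advice is shared with algorithms with predictions, such as the binary search of Dinitz et al. (2024).

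**Rates for EI.** Bull (2011) proved that the minimax rate is $n^{-\nu/d}$ and that EI attains $n^{-(\nu\wedge1)/d}$ up to logarithms. Vazquez and Petit (2026) closed this gap. Their theorem covers any rule that attains a fixed fraction of the maximal EI, and therefore any multiplier with a positive floor. The exponent $\nu/d$ is due to them. What is new here is the sharp dependence on the multiplier, the location and the domain.

**Proof techniques.** Lemma 1 views improving steps as an inexact form of Dinkelbach's (1967) method, and its potential is modeled on Radzik's (1992) analysis. The triangular argument in Lemma 3 goes back to Binev et al. (2011). Liu (2027, Lemma 6) uses such an argument to count the visits of unweighted GP-UCB to a cube. Our Lemma 2 makes it available for EI with an arbitrary multiplier. Lemma 4 is an estimate of Bramble–Hilbert type. Lemma 5 combines a Vitali selection, farthest-first traversal (Gonzalez, 1985) and a decomposition into rings in the spirit of Cohen et al. (1999). The allocation law of Corollary 5 parallels Zador's (1982) law for quantization.

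## 3 Methodology

### 3.1 Shaping the acquisition function

We maximize a function $f$ with $\|f\|\le R$ in a reproducing kernel Hilbert space (RKHS). After $t$ exact evaluations, let $y_t=\max_{i\le t}f(x_i)$, and let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation. With $Z$ standard normal,

$$\mathrm{EI}_t(x)=\mathbb E\big(\mu_t(x)+\sigma_t(x)Z-y_t\big)^+ .$$

After any $n_0\ge1$ initial points, shaped EI selects $x_{t+1}$ such that

$$M(x_{t+1})\,\mathrm{EI}_t(x_{t+1})\ \ge\ \eta\,\sup_{x\in\mathcal X}M(x)\,\mathrm{EI}_t(x), \tag{1}$$

where $\eta\in(0,1]$ is fixed. Rescaling $M$ does not change the rule, so we take $0\le M\le1$.

### 3.2 Metrics

Write $X^\star=\arg\max_{\mathcal X}f$ and $M(\mathrm{opt})=\sup_{X^\star}M$. The simple regret and the weighted regret are

$$L_t=\max_{\mathcal X}f-y_t,\qquad W_t=\sup_{z\in\mathcal X}M(z)\,(f(z)-y_t)^+ .$$

They satisfy $M(\mathrm{opt})L_t\le W_t$.

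A *strategy* $A$ is any measurable rule that selects queries from past observations and a random seed. It may know $M$, $R$ and the budget. A final recommendation counts as an evaluation. The regret profile of $A$ and the weighted minimax regret are

$$e_n(A;z)=\sup_{\|f\|\le R}\mathbb E\,(f(z)-y_n)^+,\qquad W_n^*(M)=\inf_A\ \sup_{z\in\mathcal X}M(z)\,e_n(A;z).$$

## 4 Results

### 4.1 Theory guarantees

**At every budget**, each run of shaped EI satisfies

$$W_T\ \le\ C\max\{W_n^*(M),\,Re^{-n}\}\qquad\text{for all }T\ge n_0+Cn,$$

where $C$ does not depend on $M$ or $\mathcal X$ (Theorem 1). For noninteger $\nu$, such as the value $5/2$ used by HapBO, the same optimality holds for the loss $M(\mathrm{opt})L_n$, and the minimax value is a weighted covering radius.

**At large budgets**, with continuous $M$ on the cube, the guarantees compare as follows.

| Analysis | Order of the bound on $L_n$ | Floor on $M$ |
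|---|---|---|
| Giroux et al. (2026) | $\dfrac{\sup M}{M(\mathrm{opt})}\,n^{-(\nu\wedge1)/d}$, up to logarithms | required |
| Vazquez and Petit (2026) | $n^{-\nu/d}$, with a floor-dependent constant | required |
| Corollary 2 | $\dfrac{\lVert M\rVert_{L^{d/\nu}}}{M(\mathrm{opt})}\,n^{-\nu/d}$ | not required |

Theorem 2 gives the matching lower bound. In effect, shaping multiplies the budget available near $z$ by the density $M(z)^{d/\nu}/\int M^{d/\nu}$.

### 4.2 Accurate and misleading priors

Let $v=\|\pi\|_{L^{d/\nu}}$. The trust level $\alpha=1/(1+v)$ gives regret of order

$$\min\{1,\ v/\pi(x^\star)\}\;n^{-\nu/d}.$$

No other trust level does better in order, wherever the optimizer lies (Corollary 4). Trust can therefore be set from the concentration of the belief, without judging whether it is right.

If the belief is a $j$-dimensional slice of the cube, a trust level that increases with the budget gives $n^{-\nu/j}$ when the belief is right and $n^{-\nu/d}$ when it is wrong (Corollary 3).

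Appendix A contains the precise statements and all proofs.

## 5 Conclusion and future work

Choosing a multiplier amounts to choosing how accuracy is distributed over the search space. Shaped EI delivers every achievable distribution, up to constants and an exponentially small term.

The results concern exact observations and worst cases over an RKHS ball, and a particular objective may be easier. The constants are not optimized. They grow quickly with the dimension, the smoothness and the mismatch between $R$ and the GP scale, so they do not certify a gain at a budget of a dozen queries. Sharp constants and noisy observations are left open.

## References

- P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43, 2011.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR* 12, 2011.
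- A. Cohen, R. DeVore, P. Petrushev, H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.* 121, 1999.
- M. Dinitz, S. Im, T. Lavastida, B. Moseley, A. Niaparast, S. Vassilvitskii. Binary search with distributional predictions. *NeurIPS*, 2024.
- W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13, 1967.
- J.-S. Giroux, R. Guay Hottin, M. Bonizzato. HapBO: Harnessed α-π Bayesian optimization via expert natural language priors. arXiv:2611.25100, 2026.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
- R. Guay-Hottin et al. Robust prior-biased acquisition function for human-in-the-loop Bayesian optimization. *Knowledge-Based Systems*, 113039, 2025.
- C. Hvarfner, D. Stoll, A. Souza, M. Lindauer, F. Hutter, L. Nardi. πBO: Augmenting acquisition functions with user beliefs for Bayesian optimization. *ICLR*, 2022.
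- Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2027.
- T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
- E. Vazquez, S. Petit. Simple-regret rates and minimax optimality of fixed-prior expected improvement in Matérn and squared-exponential RKHSs. arXiv:2607.29245, 2026.
- P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28, 1982.

## A Theory

**Notation.** Let $\mathcal H$ be the RKHS of a kernel $k$ on $\mathbb R^d$. Restricting its ball of radius $R$ to $\mathcal X$ gives the corresponding ball on $\mathcal X$. Put $k_x=k(\cdot,x)$, $\mathcal H_t=\operatorname{span}\{k_{x_1},\dots,k_{x_t}\}$ and $s_t(x)=\operatorname{dist}(k_x,\mathcal H_t)$. For a finite-dimensional subspace $V$,

$$\operatorname{dist}(k_x,V)=\sup\{h(x):h\perp V,\ \|h\|\le1\}. \tag{2}$$

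Balls $B(z,r)$ are closed. We write $p=d/\nu$ and $\|M\|_p=(\int_{[0,1]^d}M^p)^{1/p}$, also when $p<1$. With $\Phi$ and $\phi$ the normal distribution function and density, $\tau(u)=u\Phi(u)+\phi(u)$ is positive and increasing. Where $\sigma_t>0$, we have $\mathrm{EI}_t=\sigma_t\,\tau((\mu_t-y_t)/\sigma_t)$.

**Assumption 1 (EI regime).**

1. Observations are exact, and $\mathcal X\subseteq[0,1]^d$ is nonempty and compact.
2. The kernel is stationary, $k(x,x)=1$, and its spectral density lies between two positive multiples of $(1+|\xi|^2)^{-\nu-d/2}$, with $0<\nu<\infty$.
3. The objective satisfies $\|f\|\le R$.
4. Queries satisfy (1) for a function $M:\mathcal X\to[0,1]$ that is not identically zero.
5. For a constant $b\ge1$ and all $t\ge n_0$, on $\mathcal X$,
$$|f-\mu_t|\le b\,\sigma_t,\qquad b^{-1}Rs_t\le\sigma_t\le bRs_t .$$

The fixed prior $\mathcal{GP}(0,\rho^2k)$ has $\sigma_t=\rho s_t$ and $|f-\mu_t|\le Rs_t$. It therefore satisfies item 5 with $b=\max\{R/\rho,\rho/R\}$. Item 5 also holds if the scale and lengthscales are refitted within fixed compact subsets of $(0,\infty)$. In that case the RKHS norms are uniformly equivalent, and by (2) so are the posterior deviations.

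The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d,k,b,\eta$. They may change from line to line.

### A.1 Common shaping results

Put $I_t(x)=(f(x)-y_t)^+$. As in Bull (2011, Lemma 8),

$$\Phi(-b)\,I_t\ \le\ \mathrm{EI}_t\ \le\ I_t+2b\,\sigma_t. \tag{3}$$

For the lower bound, restrict the expectation to $Z\ge b$. For the upper bound, use $\mu_t\le f+b\sigma_t$ and $\mathbb EZ^+\le1$.

For a round $t\ge n_0$, define

$$\Delta_t=y_{t+1}-y_t=I_t(x_{t+1}),\qquad G_t=M(x_{t+1})\,\mathrm{EI}_t(x_{t+1}),\qquad\theta=\eta\,\Phi(-b)/2 .$$

The sequence $W_t$ is nonincreasing and at most $2R$. By (1) and (3), $G_t\ge2\theta W_t$.

Call round $t$ *improving* if $\Delta_t\ge\mathrm{EI}_t(x_{t+1})/2$, and *exploring* otherwise. Then

$$\text{improving:}\qquad M(x_{t+1})\,\Delta_t\ge\theta W_t, \tag{4}$$

$$\text{exploring:}\qquad 0<\mathrm{EI}_t(x_{t+1})\le4b\,\sigma_t(x_{t+1})\le4b^2R\,s_t(x_{t+1}). \tag{5}$$

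We count the two kinds separately, without using any lower bound on $M$.

**Lemma 1 (improving rounds).** *For $\lambda>0$, at most $C\log(e+1/\lambda)$ improving rounds have $W_t\ge R\lambda$.*

*Proof.* Take any $N\ge1$ such rounds, so that $\lambda\le2$. Each has $\Delta_t>0$, hence $f(x_{t+1})=y_{t+1}$. For $u\le t$ among them, the definition of $W_u$ gives $W_u\ge M(x_{t+1})(y_{t+1}-y_u)$. Together with (4), this yields

$$\frac{\Delta_t}{W_t}\ \ge\ \theta\,\frac{y_{t+1}-y_u}{W_u}. \tag{6}$$

Group the rounds by the value of $\lfloor\log_2(2R/W_t)\rfloor$. There are $E\le1+\log_2(2/\lambda)$ nonempty groups, and they follow one another in time.

Let group $i$ have $N_i$ rounds and first round $u$, and put $q_i=\Delta_u/W_u$. Each round $t$ of the group has $W_t\ge W_u/2$. Thus (6) gives $y_t-y_u\le(1-\theta/2)(y_{t+1}-y_u)$. Since $y$ is nondecreasing, the last round $t$ of the group satisfies

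$$\frac{y_{t+1}-y_u}{W_u}\ \ge\ e^{\theta(N_i-1)/2}\,q_i .$$

For $i<E$, the left side is at most $q_{i+1}/\theta$, by (6) applied to $u$ and the first round of the next group. For $i=E$, it is at most $2/\lambda$. Also $q_1\ge\theta$ by (4). Chaining these inequalities gives $\theta^Ee^{\theta(N-E)/2}\le2/\lambda$, which proves the claim. ∎

**Lemma 2 (earlier uncertainty at an explored point).** *Let round $t$ be exploring with $G_t>0$, and let $x=x_{t+1}$. For $n_0\le u\le t$,*

$$\frac{s_u(x)}{s_t(x)}\le K\max\Big\{1,\frac{G_u}{G_t}\Big\},\qquad K=\frac{4b^3}{\eta\,\tau(-3b)} .$$

*Proof.* All functions are evaluated at $x$. We have $s_u/s_t\le b^2\sigma_u/\sigma_t$ and $K\ge2b^2$, so we may assume $\sigma_u>2\sigma_t$. Put $\zeta=(y_t-f(x))^+/\sigma_t$. Since $y_u\le y_t$,

$$\mathrm{EI}_u/\sigma_u\ \ge\ \tau(-\zeta/2-b).$$

If $\zeta>4b$, then $\mathrm{EI}_t/\sigma_t\le\tau(b-\zeta)\le\tau(-\zeta/2-b)$. If $\zeta\le4b$, then $\mathrm{EI}_u/\sigma_u\ge\tau(-3b)$, while $\mathrm{EI}_t/\sigma_t\le4b$ by (5). In both cases

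$$\frac{\sigma_u}{\sigma_t}\le\frac{4b}{\tau(-3b)}\,\frac{\mathrm{EI}_u}{\mathrm{EI}_t}.$$

Finally, $M(x)\mathrm{EI}_u(x)\le G_u/\eta$ by (1), and $M(x)\mathrm{EI}_t(x)=G_t$. ∎

**Lemma 3 (exploring rounds).** *Let $V\subset\mathcal H$ have dimension at most $D$, let $\lambda>0$, and put $K_D=8b^2(D+1)(2K+1)^D$. At most $D$ exploring rounds satisfy both*

$$M(x_{t+1})\operatorname{dist}(k_{x_{t+1}},V)\le\lambda\qquad\text{and}\qquad G_t>K_DR\lambda .$$

*Proof.* Suppose that $t_0<\dots<t_D$ are such rounds. Put

$$z_j=x_{t_j+1},\qquad\Gamma_j=\min_{l\le j}G_{t_l},\qquad w_j=\Gamma_j/s_{t_j}(z_j).$$

By (5), $w_j\le4b^2R\,M(z_j)$. For $i<j$, choose $l\le i$ with $G_{t_l}=\Gamma_i$. Since $\Gamma_j\le\min\{\Gamma_i,G_{t_j}\}$, Lemma 2 gives

$$w_js_{t_i}(z_j)\le w_js_{t_l}(z_j)\le K\Gamma_j\max\{1,\Gamma_i/G_{t_j}\}\le K\Gamma_i. \tag{7}$$

As $\dim V\le D$, there are $a_0,\dots,a_D$, not all zero, such that $h=\sum_ja_jw_jk_{z_j}$ is orthogonal to $V$. Choose $i$ to maximize $|a_i|(2K+1)^i$. Then

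$$\sum_{j>i}|a_j|\le\frac{|a_i|}{2K},\qquad\sum_j|a_j|\le(D+1)(2K+1)^D|a_i| .$$

Projecting each term of $h$ onto $V^\perp$ gives

$$\|h\|\le4b^2R\lambda\sum_j|a_j|\le\tfrac12K_DR\lambda\,|a_i| .$$

On the other hand, $k_{z_j}\in\mathcal H_{t_i}$ for $j<i$. By (7),

$$\|h\|\ge\operatorname{dist}(h,\mathcal H_{t_i})\ge|a_i|\Gamma_i-K\Gamma_i\sum_{j>i}|a_j|\ge\tfrac12|a_i|\Gamma_i .$$

Hence $\Gamma_i\le K_DR\lambda$, a contradiction. ∎

**Proposition 1 (regret from a family of small subspaces).** *Let $\lambda>0$, and let $V_1,\dots,V_N$ have dimension at most $D$. Suppose that $M(x)\min_i\operatorname{dist}(k_x,V_i)\le\lambda$ on $\mathcal X$. Then*

$$W_T\le\frac{K_D}{2\theta}\,R\lambda\qquad\text{whenever}\qquad T-n_0>DN+C\log(e+1/\lambda).$$

*Proof.* Otherwise each round $n_0\le t<T$ has $G_t>K_DR\lambda$ and $W_t\ge R\lambda$. Lemma 3 allows at most $DN$ exploring rounds, and Lemma 1 bounds the remaining ones. ∎

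### A.2 Local structure of the RKHS

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Put $\chi_{z,r}=\chi((\cdot-z)/r)$ and $\chi_{z,0}=0$.

Fix a set $Y\subset B(0,1)$ of $D_0=\binom{\lfloor\nu\rfloor+d}{d}$ points on which interpolation by polynomials of degree at most $\lfloor\nu\rfloor$ is uniquely solvable. For $r\ge0$, put

$$V_{z,r}=\operatorname{span}\{k_{z+ry}:y\in Y\}.$$

In particular, $V_{z,0}=\operatorname{span}\{k_z\}$.

**Lemma 4 (localization).** *For $0<r\le33\sqrt d$:*

- *(a) $\|\chi_{z,r}\|\le Cr^{-\nu}$.*
- *(b) $\|\chi_{z,r}h\|\le C\|h\|$ for every $h\perp V_{z,r}$.*
- *(c) $\operatorname{dist}(k_x,V_{z,r})\le Cr^\nu$ for $x\in B(z,r)$.*

*Proof.* Put $\gamma=\nu+d/2$ and $m=\lfloor\nu\rfloor+1$. The norm of $\mathcal H$ is equivalent to that of $H^\gamma(\mathbb R^d)$. A change of variables in the Fourier integral gives

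$$\|w((\cdot-z)/r)\|_{H^\gamma}^2=r^{-2\nu}\int(r^2+|\xi|^2)^\gamma|\hat w|^2\le Cr^{-2\nu}\|w\|_{H^\gamma}^2. \tag{8}$$

This proves (a).

Let $\mathcal I$ denote polynomial interpolation on $Y$, and put $|w|_\gamma^2=\int|\xi|^{2\gamma}|\hat w|^2$. We claim that

$$\|\chi\,(w-\mathcal Iw)\|_{H^\gamma}\le C|w|_\gamma\qquad\text{for all }w\in H^\gamma. \tag{9}$$

Split $w$ at frequency $|\xi|=1$. The high-frequency part has $H^\gamma$ norm at most $C|w|_\gamma$. Multiplication by $\chi$ and point evaluations are bounded on $H^\gamma$, so this part satisfies (9).

For $|\xi|\le1$, put $e_\xi(x)=e^{i\xi\cdot x}$. Subtract its Taylor polynomial at $0$ of degree $m-1$. On $B(0,2)$, the remainder and its derivatives up to order $\lceil\gamma\rceil$ are at most $C|\xi|^m$. Since $\mathcal I$ reproduces that polynomial, $\|\chi(e_\xi-\mathcal Ie_\xi)\|_{H^\gamma}\le C|\xi|^m$. The low-frequency part therefore contributes at most

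$$C\int_{|\xi|\le1}|\xi|^m|\hat w|\le C\Big(\int_{|\xi|\le1}|\xi|^{2m-2\nu-d}\Big)^{1/2}|w|_\gamma .$$

The last integral is finite because $m>\nu$. This proves (9).

For $h\perp V_{z,r}$, take $w=h(z+r\,\cdot)$. Then $\mathcal Iw=0$ and $|w|_\gamma=r^\nu|h|_\gamma$, so $\|\chi w\|_{H^\gamma}\le Cr^\nu\|h\|$. Now (8) gives (b). The embedding $H^\gamma\subset L^\infty$ and (2) give (c). ∎

Let $P$ be a Borel measure on $[0,1]^d$ whose total mass is an integer $n\ge1$. Define

$$\varrho(x)=\min\{r\ge0:P(B(x,r))\ge\tfrac12\},\qquad s_P(x)=\sup\{h(x):\|h\|\le1,\ P(\{h\ne0\})\le\tfrac12\}.$$

Thus $s_P(x)$ is the largest value at $x$ of a unit-norm function that can hide from $P$.

**Lemma 5 (from a measure to small subspaces).**

- *(a) There is a set $X\subset[0,1]^d$ of at most $2n$ points with $\operatorname{dist}(x,X)\le3\varrho(x)$ on $[0,1]^d$.*
- *(b) There are at most $22n$ subspaces $V_i$, each of dimension at most $2D_0$, with $\min_i\operatorname{dist}(k_x,V_i)\le Cs_P(x)$ on $[0,1]^d$.*

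*Proof.* (a) Fix $\delta>0$ and put $\varrho_\delta=\varrho+\delta$. Start from $X=\emptyset$. While the set $U=\{x\in[0,1]^d:\operatorname{dist}(x,X)>3\varrho_\delta(x)\}$ is nonempty, add to $X$ a point of $U$ at which $\varrho_\delta\le2\inf_U\varrho_\delta$.

If $z$ is added before $z'$, then $|z-z'|>3\varrho_\delta(z')\ge\varrho_\delta(z)+\varrho_\delta(z')$. The balls $B(z,\varrho_\delta(z))$ are therefore disjoint. Each has mass at least $1/2$, so the process stops within $2n$ steps. Regard the resulting sets as $2n$-tuples, with repetitions, and take a convergent subsequence as $\delta\to0$.

(b) If $\varrho(x)>0$, the open ball of radius $\varrho(x)$ about $x$ has mass at most $1/2$. Applying Lemma 4(a) to $\chi_{x,\varrho(x)/2}$ gives

$$s_P(x)\ge c\,\varrho(x)^\nu\ge c\operatorname{dist}(x,X)^\nu. \tag{10}$$

This is trivial if $\varrho(x)=0$.

*Step 1 (clusters and shells).* For nonempty $S\subseteq X$, let $\operatorname{gap}S=\operatorname{dist}(S,X\setminus S)$, with $\operatorname{gap}X=\infty$. Call $S$ a *cluster* if $\operatorname{diam}S<\operatorname{gap}S$.

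Two clusters are nested or disjoint. Otherwise, points $z\in S\cap S'$, $y\in S\setminus S'$ and $y'\in S'\setminus S$ would satisfy $|z-y|<|z-y'|<|z-y|$. Hence there are at most $2|X|\le4n$ clusters.

For each cluster, fix $z_S\in S$ and define the open shell

$$\Omega_S=\big\{y:\ 2\operatorname{diam}S<|y-z_S|<\min\{\tfrac12\operatorname{gap}S,\,2\sqrt d\}\big\}.$$

These shells are pairwise disjoint. If $S\cap S'=\emptyset$, then $|z_S-z_{S'}|$ is at least each of the two gaps. If $S\subsetneq S'$, then $\operatorname{gap}S\le\operatorname{diam}S'$, so $\Omega_S\subseteq B(z_{S'},\frac32\operatorname{diam}S')$.

Cut each nonempty $\Omega_S$ along concentric spheres. Moving outwards, take each open subshell as wide as possible subject to having mass at most $1/2$. Every subshell but the last has mass at least $1/2$ once its outer sphere is included. So $\Omega_S$ yields at most $1+2P(\Omega_S)$ subshells, and there are at most $6n$ in total.

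*Step 2 (the subspaces).* Order $X$ as $z_1,z_2,\dots$, with each point farthest from its predecessors. Let $\ell_j=\operatorname{dist}(z_j,\{z_1,\dots,z_{j-1}\})$ and $\ell_1=\infty$. This sequence is nonincreasing. Our family consists of:

- $V_{z_j,0}$ for all $j$, and $V_{z_j,33\ell_j}$ for $j\ge2$;
- $V_{z,2r_-}$, $V_{z,r_+}$ and $V_{z,r_-}+V_{z,r_+/2}$ for each subshell $\{y:r_-<|y-z|<r_+\}$.

It has at most $4n+18n$ members. For $x\in X$ we have $k_x\in V_{x,0}$. Now fix $x\notin X$, let $\bar x$ be a nearest point of $X$, and put $r=|x-\bar x|$.

*Step 3 (a second point at the same scale).* Suppose that some $x'\in X$ satisfies $r/4<|\bar x-x'|\le3r$. The points with $\ell_j>r/8$ form an initial segment of the ordering, and every point of $X$ lies within $r/8$ of this segment.

Choose such representatives for $\bar x$ and $x'$. They are distinct, and the later one, $z_j$, satisfies

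$$r/8<\ell_j\le13r/4,\qquad|x-z_j|\le33r/8\le33\ell_j .$$

By Lemma 4(c) and (10), $\operatorname{dist}(k_x,V_{z_j,33\ell_j})\le Cr^\nu\le Cs_P(x)$.

*Step 4 (an isolated cluster).* Suppose that there is no such $x'$. Then $S=X\cap B(\bar x,r/4)$ has diameter at most $r/2$ and gap at least $11r/4$, so it is a cluster. Put $z=z_S$ and $a=|x-z|$. Since $r\le a\le\min\{5r/4,\sqrt d\}$, some subshell of $\Omega_S$ has $r_-\le a\le r_+$.

If $a\le2r_-$, use $V_{z,2r_-}$. If $a\ge r_+/2$, use $V_{z,r_+}$. In either case the radius lies in $[a,2a]$, so Lemma 4(c) and (10) give the claim.

It remains to treat $2r_-<a<r_+/2$. For $h\perp V_{z,r_-}+V_{z,r_+/2}$, put

$$\tilde h=(\chi_{z,r_+/2}-\chi_{z,r_-})\,h .$$

Then $\tilde h(x)=h(x)$, and $\|\tilde h\|\le C\|h\|$ by Lemma 4(b). Moreover, $\tilde h$ vanishes outside the open subshell; when $r_-=0$, this uses $h(z)=0$. The subshell has mass at most $1/2$, so $h(x)\le Cs_P(x)\|h\|$. Equation (2) completes the proof. ∎

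### A.3 Regime I: every budget and every multiplier

Define the weighted covering radius

$$\omega_m(M)=\inf_{X\subset[0,1]^d,\ 1\le|X|\le m}\ \sup_{x\in\mathcal X}M(x)\operatorname{dist}(x,X)^\nu .$$

**Theorem 1 (weighted minimax optimality).** *Under Assumption 1, let $n\ge1$ and $T\ge n_0+Cn$.*

*(a) For every $\nu>0$, every run of shaped EI satisfies*

$$M(\mathrm{opt})\,L_T\ \le\ W_T\ \le\ C\max\{W_n^*(M),\,Re^{-n}\}.$$

*(b) If $\nu$ is not an integer, every run satisfies $W_T\le CR\max\{\omega_{2n}(M),e^{-n}\}$. Conversely, for every $\nu>0$, every strategy satisfies*

$$\sup_{\|f\|\le R}M(\mathrm{opt})\,\mathbb EL_n\ \ge\ cR\,\omega_{2n}(M).$$

*Proof.* Run a strategy $A$ on $f=0$. Let $P(U)$ be the expected number of its first $n$ queries that lie in $U$.

Suppose that $\|h\|\le1$ and $P(\{h\ne0\})\le1/2$. With probability at least $1/2$, no query lies in $\{h\ne0\}$. On that event, the run on $Rh$ with the same seed is identical. Thus

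$$\Pr(y_n=0)\ge\tfrac12\qquad\text{when }f=Rh. \tag{11}$$

(a) By (11), $e_n(A;x)\ge Rs_P(x)/2$. The subspaces of Lemma 5(b) therefore satisfy the hypothesis of Proposition 1 with

$$N\le22n,\qquad D=2D_0,\qquad\lambda=C\max\big\{R^{-1}\sup_xM(x)e_n(A;x),\ e^{-n}\big\}.$$

Here $\log(e+1/\lambda)\le Cn$. Apply the proposition and take the infimum over $A$.

(b) For noninteger $\nu$, the Sobolev embedding theorem gives a continuous inclusion $H^{\nu+d/2}(\mathbb R^d)\subset C^{\lfloor\nu\rfloor,\nu-\lfloor\nu\rfloor}(\mathbb R^d)$. Let $V_z$ be spanned by the representers of the $D_0$ derivatives of order at most $\lfloor\nu\rfloor$ at $z$. Taylor's theorem and (2) give $\operatorname{dist}(k_x,V_z)\le C|x-z|^\nu$. Apply Proposition 1 to the spaces $V_z$, $z\in X$, and take the infimum over sets $X$ of at most $2n$ points.

For the converse, take $x\in\mathcal X$ with $\varrho(x)>0$. Let $h$ be $\chi_{x,\varrho(x)/2}$ divided by its norm. The objective $Rh$ is maximized at $x$. By (11) and Lemma 4(a),

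$$M(\mathrm{opt})\,\mathbb EL_n\ge cR\,M(x)\varrho(x)^\nu .$$

Take the supremum over $x$ and use Lemma 5(a). ∎

**Corollary 1 (every strategy is matched by a belief).** *For every strategy $A$ and every $n$, there is a continuous multiplier $M=1-\alpha+\alpha\pi$ with $\alpha<1$ for which shaped EI satisfies*

$$f(z)-y_T\le C\big(e_n(A;z)+Re^{-n}\big)$$

*for all $z\in\mathcal X$, all $\|f\|\le R$ and all $T\ge n_0+Cn$.*

*Proof.* The RKHS ball is equicontinuous, so $e_n(A;\cdot)$ is continuous. Put $\delta=Re^{-n}$ and $M=\delta/(\delta+e_n(A;\cdot))$. Since $e_n\le2R$, this has the stated form with $1-\alpha=\delta/(\delta+2R)$. The strategy $A$ shows that $W_n^*(M)\le\delta$. Theorem 1(a) now gives $f(z)-y_T\le C\delta/M(z)$. ∎

For a cube $Q$, let $|Q|$ be its volume and $M_Q=\sup_{Q\cap\mathcal X}M$, with $\sup\emptyset=0$. Let $\mathcal Q_J$ be the partition of $[0,1]^d$ into $J^d$ congruent cubes. Let $M^{(J)}$ be the step function equal to $M_Q$ on each $Q\in\mathcal Q_J$.

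**Corollary 2 (explicit rate).** *For every $J\ge1$ and $n\ge CJ^d$,*

$$M(\mathrm{opt})\,L_{n_0+n}\le W_{n_0+n}\le CR\,\|M^{(J)}\|_p\,n^{-\nu/d}.$$

The norm is always at most $\sup M$. For continuous $M$ on the cube, it tends to $\|M\|_p$ as $J\to\infty$.

*Proof.* Rescale so that $\sup M=1$. For $\lambda>0$, any cube $Q\subseteq[0,1]^d$ can be cut into at most

$$2^d\big(1+|Q|\,(M_Q/\lambda)^p\big) \tag{12}$$

congruent cells whose side $a$ satisfies $M_Qa^\nu\le\lambda$. By Lemma 4(c), each cell has a subspace $V$ of dimension at most $D_0$ with $M(x)\operatorname{dist}(k_x,V)\le C\lambda$ on that cell.

For an integer $m\ge J^d$, take $\lambda=\|M^{(J)}\|_p\,m^{-1/p}$. Summing (12) over $\mathcal Q_J$ gives at most $2^{d+1}m$ cells. Also $\lambda\ge m^{-2/p}$, because $\|M^{(J)}\|_p^p\ge J^{-d}$. Proposition 1 gives $W_T\le CR\lambda$ for $T\ge n_0+C_1m$, where $C_1$ is a constant. Take $m=\lfloor n/C_1\rfloor$. ∎

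**Corollary 3 (beliefs with small support).** *Suppose that $\pi$ vanishes outside a union of $n$ balls of radius $r\in(0,n^{-1/d}]$. Set $1-\alpha=\frac12(rn^{1/d})^\nu$. For $T\ge n_0+C(n+\log(1/r))$ and every $x^\star\in X^\star$,*

$$L_T\le CR\min\{r^\nu/\pi(x^\star),\ n^{-\nu/d}\}.$$

*Proof.* On the given balls use $M\le1$. Elsewhere $M=1-\alpha$, and the cube is covered by $Cn$ balls of radius $n^{-1/d}$. Lemma 4(c) and Proposition 1, with $\lambda=Cr^\nu$, give $W_T\le CRr^\nu$. Finally, $M(x^\star)\ge\max\{1-\alpha,\pi(x^\star)/2\}$. ∎

For a belief supported on a $j$-dimensional affine slice with $1\le j<d$, one can take $r\asymp n^{-1/j}$ for large $n$. Since the initial design is arbitrary, an unknown budget is handled by updating $\alpha$ each time $n$ doubles.

### A.4 Regime II: the exact order at each location

Let $\mathcal X=[0,1]^d$. For a strategy $A$, define

$$L_n(A;U)=\sup\{\mathbb EL_n:\|f\|\le R,\ X^\star\subseteq U\},\qquad\kappa_A(U)=\limsup_{n\to\infty}\frac{n^{\nu/d}L_n(A;U)}{R}.$$

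The *local regret constant* is $\kappa_A(z)=\lim_{r\downarrow0}\kappa_A(B(z,r))$. It is upper semicontinuous, hence measurable. We write $\kappa_M$ for the constant of any strategy that satisfies Assumption 1 for all $\|f\|\le R$, with the same $M,b,\eta,n_0$.

**Theorem 2 (sharp prior-quality constant).**

*(a) If $M$ is continuous, then at every $z\in[0,1]^d$,*

$$c\,\frac{\|M\|_p}{M(z)}\ \le\ \kappa_M(z)\ \le\ C\,\frac{\|M\|_p}{M(z)} .$$

*(b) Every strategy satisfies $\int_{[0,1]^d}\kappa_A(z)^{-p}\,dz\le C$.*

The profile $\|M\|_p/M$ makes the integral in (b) equal to one. No strategy can therefore improve on it everywhere by more than a constant factor.

*Proof.* *Step 1 (hiding a peak).* Suppose that a measure gives mass $m_Q$ to the interior of a cube $Q$. Cut $Q$ into $\lceil(2m_Q+2)^{1/d}\rceil^d$ congruent cubes. The interior of one of them has mass at most $1/2$. Let it have center $x$ and side $a$. By Lemma 4(a), the function $h=\chi_{x,a/4}/\|\chi_{x,a/4}\|$, which vanishes outside that interior, satisfies

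$$h(x)\ge c\,\big(|Q|/(m_Q+1)\big)^{1/p}. \tag{13}$$

Apply this to the measure $P$ from the proof of Theorem 1. By (11),

$$L_n(A;Q)\ge cR\,\big(|Q|/(m_Q+1)\big)^{1/p}. \tag{14}$$

*Step 2 (part (b)).* Over $Q\in\mathcal Q_J$ we have $\sum_Qm_Q\le n$. So (14) gives

$$\sum_Q|Q|\,\big(n^{1/p}L_n(A;Q)/R\big)^{-p}\le C(1+J^d/n).$$

Taking lower limits yields $\sum_Q|Q|\,\kappa_A(Q)^{-p}\le C$. For each $z$ and $r>0$, the cube of $\mathcal Q_J$ containing $z$ lies in $B(z,r)$ once $J$ is large. Fatou's lemma as $J\to\infty$ proves (b).

*Step 3 (upper bound in (a)).* Corollary 2 gives $\kappa_M(B(z,r))\le C\|M^{(J)}\|_p/\inf_{B(z,r)\cap\mathcal X}M$. Let $J\to\infty$ and then $r\to0$.

*Step 4 (the acquisition stays large).* Run shaped EI on $f=0$. Fix $J$ such that $\sum_{Q\in\mathcal Q_J}|Q|\inf_QM^p\ge\frac12\|M\|_p^p$. Let $n\ge J^d$ and $n_0\le t<n$.

Apply Step 1 to the counting measure of $x_1,\dots,x_t$. The function $h$ then vanishes at these points. By (2) and (13),

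$$(m_Q+1)\,(\sup Ms_t)^p\ge c\,|Q|\inf_QM^p .$$

Summing over $Q$ gives $\sup Ms_t\ge c\|M\|_pn^{-1/p}$. Since $f=0$ and $y_t=0$, we have $\mathrm{EI}_t\ge\tau(-b)\sigma_t\ge cRs_t$. Hence

$$G_t\ge cR\,\|M\|_p\,n^{-1/p}\qquad\text{for }n_0\le t<n. \tag{15}$$

All these rounds are exploring, because $\Delta_t=0$ and $G_t>0$.

*Step 5 (lower bound in (a)).* Take a nondegenerate closed cube $Q\subseteq B(z,r)\cap\mathcal X$. Cut it as in (12), with $\lambda=c'\|M\|_pn^{-1/p}$. If the constant $c'$ is small enough, then (15) and Lemma 3 allow at most $D_0$ of these rounds to query each cell. Every run on $f=0$ therefore places at most

$$n_0+C+Cn\,|Q|\,(M_Q/\|M\|_p)^p$$

of its first $n$ queries in $Q$. By (14),

$$\liminf_{n\to\infty}\ n^{1/p}L_n(\mathrm{EI}^M;Q)/R\ \ge\ c\,\|M\|_p/M_Q,$$

where $\mathrm{EI}^M$ denotes the shaped strategy. As $r\to0$, we have $M_Q\to M(z)$. ∎

**Corollary 4 (optimal trust).** *Let $\pi:[0,1]^d\to[0,1]$ be continuous with $v=\|\pi\|_p>0$, and let $M=1-\alpha+\alpha\pi$ with $\alpha\in[0,1]$. Then*

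$$\kappa_M(z)\asymp\frac{1-\alpha+\alpha v}{1-\alpha+\alpha\pi(z)} .$$

*The choice $\alpha=1/(1+v)$ gives $\kappa_M(z)\asymp\min\{1,v/\pi(z)\}$. At every $z$, this is within a constant factor of the best value over all $\alpha$.*

*Proof.* Monotonicity and the quasi-triangle inequality give $\|M\|_p\asymp1-\alpha+\alpha v$, so Theorem 2(a) gives the first claim. The displayed fraction is always at least $\min\{1,v/\pi(z)\}$. At $\alpha=1/(1+v)$ it equals $2v/(v+\pi(z))$, which is at most twice that minimum. ∎

Under the cap $\alpha\le0.9$, the fraction is at least $0.1$, however concentrated and accurate the belief is.

**Corollary 5 (optimal tempering).** *Let $q$ be a continuous probability density on the cube, and put $\beta=d/(d+\nu)$. Every strategy satisfies $\int q\,\kappa_A\ge c\|q\|_\beta$. Shaped EI with $M\propto q^{\nu/(d+\nu)}$ satisfies $\int q\,\kappa_M\le C\|q\|_\beta$.*

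*Proof.* We may assume that $\int q\kappa_A$ is finite. Since $\beta/(1-\beta)=p$, Hölder's inequality gives

$$\int q^\beta\le\Big(\int q\,\kappa_A\Big)^\beta\Big(\int\kappa_A^{-p}\Big)^{1-\beta}.$$

Theorem 2(b) gives the lower bound. For $M\propto q^{1-\beta}$,

$$\|M\|_p\int_{\{q>0\}}\frac qM=\Big(\int q^\beta\Big)^{1+1/p}=\|q\|_\beta,$$

and Theorem 2(a) gives the upper bound. ∎
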